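\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Global Convergence of Independent Policy Gradient for Monotone Linear-Quadratic Mean-Field Games with Hidden Common Noise and Weak Information Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
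\maketitle
\sloppy

\begin{abstract}
We study reinforcement learning in the continuous-time linear-quadratic mean-field game with common noise, when each agent observes only its own state. The mean field is then a hidden random process, and what an agent can infer about it depends on how the others act and learn. We assume that the single-agent optimal feedback stabilizes the mean field, that the game is strongly monotone, and that an explicit gain measuring this information feedback is small. These conditions hold for weak coupling, uniformly over all common noises. They also hold for stable, strongly monotone games of any coupling strength when the common noise is small. Under them we prove that a Nash equilibrium exists and is unique, in the time-average sense, among all nonlinear and time-varying policies with bounded second moments. It is a linear filter that need not have a finite-dimensional realization. We then let each of $N\le\infty$ agents run online policy gradient on its own trajectory, from arbitrary initial parameters. An agent knows its own coefficients, but not the coupling or the common noise. The expected total squared distance from the equilibrium path up to time $T$ is $O(\mathrm{polylog}(T)+T/N)$ per agent. The main tool is an entropy inequality that bounds the value of all the information a population can reveal by leaving equilibrium.
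\end{abstract}

\section{Introduction}

Reinforcement learning (RL) aims to produce good decisions from an agent's own experience. In a large population this is hard to guarantee, because the environment of each learner consists of other learners. Mean-field games (MFG) \cite{HMC,LL} reduce that environment to one aggregate quantity, and their linear-quadratic version has become a standard test for RL methods. After the analysis of the linear-quadratic regulator (LQR) in \cite{Fazel}, convergence of policy gradient was proved for mean-field control \cite{CLT} and, under contraction conditions, for MFG \cite{Fu,WHYW,PZ}.

Our starting point is the continuous-time model of Wang, Han, Yang and Wang \cite{WHYW}. Its agents are hit by a common noise, and in the game they use feedback on their own states only. The analysis in \cite{WHYW} replaces the mean field by a constant, which an outer loop updates. With common noise, however, the mean field keeps moving. An agent that does not see it must estimate it from its own trajectory. These estimates drive the mean field and so change the signal from which they were made. We call this loop \emph{information feedback}. We ask whether the game has a unique equilibrium when this loop is kept, and whether agents can learn it without a simulator, a coordinator or any observation of the population.

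Existing results leave these questions open. Learning algorithms for MFG with common noise give the agents access to that noise or to the population \cite{Perrin,Wu}. Independent learning has been analyzed without common noise in \cite{Yardim}, and under local observation in \cite{YAY}, where the limit is a subjective equilibrium. A hidden common state is studied for cooperative agents in \cite{BK}. In economics, information feedback is Townsend's problem of forecasting the forecasts of others \cite{Townsend}. Marcet and Sargent \cite{MS,Sargent} study learning and equilibrium in that problem within finite-order forecasting models, while exact equilibria may have no finite-order form \cite{MR,HT}. Equilibria are usually sought among linear processes \cite{HTW}. Babichenko \cite{Babichenko} shows, for finite-horizon games, that a linear fixed point withstands nonlinear deviations by one player. This does not control a whole population that behaves nonlinearly, as a population of learners does. The difficulty is familiar from Witsenhausen's two-stage team problem \cite{Witsenhausen,WV}, for which the range of linear optimality was identified only recently \cite{LuLi}.

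We prove three results. All require Assumption \ref{ass}, which asks for a stable mean field, strong monotonicity and a small information feedback gain.
\begin{itemize}
\item The game has a linear time-invariant Nash equilibrium. Every other equilibrium with bounded second moments, linear or not, is at time-average distance zero from it (Theorem \ref{thm:nash}).
\item In the nondegenerate scalar model with state coupling, no finite-dimensional affine controller is an equilibrium (Proposition \ref{prop:irr}). This includes the policy found in \cite{WHYW}.
\item If every agent knows its own coefficients and independently runs online policy gradient, then from any initialization the expected time-average squared distance to the equilibrium path is $O(\mathrm{polylog}(T)/T+1/N)$ (Theorem \ref{thm:main}).
\end{itemize}
To our knowledge, the last result is the first global convergence theorem for independent learning of an exact MFG equilibrium when the common noise is hidden and the agents' information is endogenous.

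Section \ref{sec:LQR} treats one agent facing a hidden drift and states the entropy inequality. Section \ref{sec:MFG} treats the game, first its equilibrium and then the algorithm. Section \ref{sec:conclude} discusses limitations. The proofs are in the appendices.

\medskip
\noindent{\bf Notations.} We write $|x|$ for the Euclidean norm and $\|M\|$, $\|M\|_F$ for the spectral and Frobenius norms. A matrix is stable if its eigenvalues have negative real parts.

A \emph{kernel} $f$ consists of a matrix atom $f_0$ at time $0$ and an integrable matrix density $f(t)$, $t\in\RR$. Products and inverses refer to convolution, constant matrices are atoms, and $\hat f(s)$ is the Laplace transform. The adjoint $f^*$ has atom $f_0^\top$ and density $f(-t)^\top$, and $f^{-*}=(f^{-1})^*$. A kernel is \emph{causal} if $f(t)=0$ for $t<0$, and \emph{strictly causal} if also $f_0=0$. The strictly causal part of $f$ is $[f]_+$. If $[f]_+=0$ and $g$ is causal, then $[fg^*]_+=0$. We use the norms
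\[
\|f\|_\infty=\sup_\omega\|\hat f(i\omega)\|,\quad
\|f\|_1=\|f_0\|+\int\|f(t)\|\ud t,\quad
\|f\|_{1,\alpha}=\|f_0\|+\sum_{j\ge0}\alpha^j\!\int e^{\alpha|t|}\|f^{(j)}(t)\|\ud t,
\]
where derivatives are taken separately on each open half-line. We call $f$ \emph{regular} if $\|f\|_{1,\alpha}<\infty$ for some $\alpha>0$.

Processes start at time $0$. For causal $f$ we put $(fx)_t=f_0x_t+\int_0^tf(t-s)x_s\ud s$. For strictly causal $f$ we put $(f\dot Y)_t=\int_0^tf(t-s)\ud Y_s$. Finally $\la x,y\ra_T=\EE\int_0^Tx_t^\top y_t\ud t$ and $\|x\|_T^2=\la x,x\ra_T$, so that $\|fx\|_T\le\|f\|_1\|x\|_T$. The letter $c$ denotes positive constants that depend only on the model and may change from line to line. A superscript $\star$ marks optimal or equilibrium quantities.

\section{Linear-Quadratic Regulator with a Hidden Drift}
\label{sec:LQR}

Let $(W,W^0)$ be a standard $2d$-dimensional Brownian motion for a filtration $(\cG_t)$. An agent with state in $\RR^d$ and action in $\RR^k$ follows
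\begin{equation}\label{eq:state}
\ud X_t=(AX_t+Bu_t+\xi_t)\ud t+D\ud W_t+\bar D\ud W^0_t,\qquad X_0=0,
\end{equation}
and pays $X_t^\top QX_t+u_t^\top Ru_t$ per unit time. We assume that $Q,R\succ0$, that $(A,B)$ is stabilizable and that $D$ is invertible. After a change of coordinates we may take $D=I$ and $R=I$, and we do so throughout. The matrix $\Sigma=\bar D\bar D^\top$ may be singular. The drift $\xi$ is any progressively measurable process with $\|\xi\|_T<\infty$ for all $T$. It need not be Gaussian or stationary.

The agent does not see $\xi$, $W$ or $W^0$. From its states and actions it can compute their combined effect
\begin{equation}\label{eq:obs}
Y_t=X_t-\int_0^t(AX_s+Bu_s)\ud s=\int_0^t\xi_s\ud s+W_t+\bar DW^0_t,
\end{equation}
and from $Y$ and its actions it can recover $X$. Let $P\succ0$ solve $A^\top P+PA-PBB^\top P+Q=0$, and let $K^\star=B^\top P$. The matrix $A_\star=A-BK^\star$ is stable. We write the action as
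\[
u_t=-K^\star X_t+v_t .
\]
A \emph{policy} is a process $v_t=\pi_t(\zeta,Y)$ with $\|v\|_T<\infty$ for all $T$. Here $\pi$ is an arbitrary progressively measurable functional, and $\zeta$ is a $\cG_0$-measurable seed in a standard Borel space. Thus a learning algorithm is itself a policy.

\subsection{Ergodic Cost}

For a fixed drift $\xi$, define
\[
J_T(v)=\EE\Big[\int_0^T\big(X_t^\top QX_t+|u_t|^2\big)\ud t+X_T^\top PX_T\Big].
\]
The terminal term is bounded when $v$ and $\xi$ have bounded second moments, so it then has no effect on the long-run average $J_T/T$. Let $C$ be the strictly causal kernel with
\[
\hat C(s)=P(sI-A_\star)^{-1}B .
\]
It\^o's formula and the Riccati equation give $J_T(v)=\|v\|_T^2+2\la PX,\xi\ra_T+T\tr(P(I+\Sigma))$. Since $\ud X_t=(A_\star X_t+Bv_t)\ud t+\ud Y_t$, the process $PX-Cv$ does not depend on $v$. Hence
\begin{equation}\label{eq:cost}
J_T(v)=\|v\|_T^2+2\la Cv,\xi\ra_T+\text{a term independent of }v .
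\end{equation}
For two policies $v$ and $\varepsilon$ it follows that
\begin{equation}\label{eq:diff}
J_T(v)-J_T(v-\varepsilon)=2\nabla_T(\varepsilon)-\|\varepsilon\|_T^2,
\qquad
\nabla_T(\varepsilon):=\la v,\varepsilon\ra_T+\la\xi,C\varepsilon\ra_T .
\end{equation}

\subsection{Policy Gradient and Nonlinear Perturbations}

Fix a regular causal kernel $Z$ with atom $I$, and consider the Gaussian drift
\begin{equation}\label{eq:ref}
\xi^\star=(Z-I)\bar D\dot W^0 .
\end{equation}
A \emph{linear policy} is $v=q\dot Y$ with $q$ regular and strictly causal.

\begin{proposition}[Expression of the gradient]\label{prop:grad}
Against the drift \eqref{eq:ref}, the $L^2$ gradient of $q\mapsto\lim_TJ_T(q\dot Y)/T$ is $2\Gamma(q,Z)$, where
\[
\Gamma(q,Z)=\big[(q+C^*)(I+Z\Sigma Z^*)\big]_+ .
\]
\end{proposition}

The kernel $I+Z\Sigma Z^*$ is the stationary covariance of $\dot Y$. Therefore $\Gamma$ is the correlation of $v_t+\int_t^\infty C(s-t)^\top\ud Y_s$ with the past increments of $Y$, and the agent can estimate it from its own trajectory.

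If $\Gamma(q,Z)=0$, then $q$ is a best response to $\xi^\star$. A change of drift affects the agent in two ways. It moves the state, and it changes what $Y$ reveals about the common noise. The second effect is the difficult one, since a small nonlinear drift can encode information in many ways. The next lemma bounds it for all drifts at once. Put
\begin{equation}\label{eq:kappa}
\Theta=qZ+[C^*Z]_+,\qquad \kappa=\|qq^*+\Theta\Sigma\Theta^*\|_\infty^{1/2}.
\end{equation}

\begin{lemma}[Entropy inequality]\label{lem:entropy}
Let $q$ be regular and strictly causal with $\Gamma(q,Z)=0$. There is a constant $c$, depending only on the model, $q$ and $Z$, with the following property. For every drift $\xi=\xi^\star+h$, all policies $v,\varepsilon$ and every $T$, the deviation $\delta=v-q\dot Y$ satisfies
\[
\big|\nabla_T(\varepsilon)-\la\delta,\varepsilon\ra_T-\la h,C\varepsilon\ra_T\big|
\le\big(\kappa\|h\|_T+c\big)\|\varepsilon\|_T .
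\]
\end{lemma}

The term $\la h,C\varepsilon\ra_T$ is the direct effect of $h$, and $\kappa\|h\|_T\|\varepsilon\|_T$ bounds its informational effect. The proof, in Appendix \ref{app:LQR}, combines an exponential bound for adapted test processes with F\"ollmer's entropy estimate \cite{Follmer,Lehec}, through the duality used in \cite{BG}.

\section{Linear-Quadratic Mean-Field Game with Hidden Common Noise}
\label{sec:MFG}

Now $N$ agents follow \eqref{eq:state}, each with its own noise $W$, seed and policy. The private noises and $W^0$ together form a standard $(\cG_t)$-Brownian motion. As in \cite{WHYW}, the common drift is
\begin{equation}\label{eq:coupling}
\xi_t=\bar A\bar X_t+\bar B\bar u_t .
\end{equation}
For $N<\infty$, a bar on a process denotes the average over agents, and $\EE$ includes that average. For $N=\infty$ there is one representative agent, a bar denotes conditional expectation given $W^0$, and $1/N=0$. A \emph{profile} is a choice of policies together with a drift that satisfies \eqref{eq:coupling}. The costs in \cite{WHYW} also contain $\bar X^\top\bar Q\bar X+\bar u^\top\bar R\bar u$. We omit these terms, because an agent in the MFG cannot affect them.

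Let $F=A+\bar A-(B+\bar B)K^\star$. When $F$ is stable, define causal kernels $E$ and $G$ by
\[
\hat E(s)=(sI-A_\star)(sI-F)^{-1},\qquad
\hat G(s)=\bar B+(F-A_\star)(sI-F)^{-1}(B+\bar B).
\]
Averaging \eqref{eq:state} gives $\ud\bar X_t=(F\bar X_t+(B+\bar B)\bar v_t)\ud t+\bar D\ud W^0_t+\ud\bar W_t$. Since $\xi=(F-A_\star)\bar X+\bar B\bar v$, every profile satisfies
\begin{equation}\label{eq:xi}
\xi=(E-I)(\bar D\dot W^0+\dot{\bar W})+G\bar v ,
\end{equation}
where $\bar W=0$ for $N=\infty$.

\begin{definition}[Nash equilibrium]\label{def:nash}
Let $N=\infty$. A profile with $\sup_t\EE|v_t|^2<\infty$ is a Nash equilibrium if, with its drift held fixed,
\[
\limsup_{T\to\infty}\frac{J_T(v)-J_T(v')}{T}\le0
\]
for every policy $v'$ with $\sup_t\EE|v'_t|^2<\infty$.
\end{definition}

When the long-run average costs exist, this is the usual comparison of ergodic costs.

\subsection{Existence and Uniqueness of Nash Equilibrium}

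Suppose that $F$ is stable. Let $\psi\psi^*=\Sigma+E^{-1}E^{-*}$ be a spectral factorization in which $\psi$ and $\psi^{-1}$ are causal, with stable rational transforms of degree at most $d$ \cite{AM}. Define
\begin{gather*}
\lambda=\|C\|_1\|G\|_1,\qquad \sigma=\min\{1,\|\bar D\|\},\qquad
\chi=\max\{\|E\|_1,\|E^{-1}\|_1,\|\psi^{-1}\|_1\}\ge1,\\
\rho=\min\Big\{1,\ \inf_{\omega\in\RR}\lambda_{\min}\big(I+\operatorname{Re}\widehat{C^*G}(i\omega)\big)\Big\},
\end{gather*}
where $\operatorname{Re}$ is the Hermitian part. By \eqref{eq:cost} and \eqref{eq:xi}, $\lambda$ bounds the gain from a change in the mean action to a fully informed best response. The number $\rho$ is a modulus of strong monotonicity. It equals $1$ under the Lasry--Lions type condition $\operatorname{Re}\widehat{C^*G}\succeq0$. The product $\sigma\lambda$ measures the information feedback.

\begin{assumption}\label{ass}
(i) The matrix $F$ is stable. (ii) $\rho>0$. (iii) $L_0:=300\chi^{10}\sigma\lambda/\rho<1$.
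\end{assumption}

The quantity $\chi$ is bounded independently of $\bar D$. Indeed $\|\psi^{-1}\|_\infty\le\|E\|_\infty$, and a causal stable rational kernel of degree at most $d$ satisfies $\|f\|_1\le(2d+1)\|f\|_\infty$ \cite{GCP}. So $\chi\le\chi_0:=(2d+1)\max\{\|E\|_\infty,\|E^{-1}\|_\infty\}$, and the assumption covers two different regimes.
\begin{itemize}
\item \emph{Weak interaction and arbitrary common noise.} We have $\rho\ge1-\lambda$. If $F$ is stable and $\lambda<1/(301\chi_0^{10})$, the assumption therefore holds for every $\bar D$. This is the case for all sufficiently small $\bar A$ and $\bar B$.
\item \emph{Arbitrary monotone interaction and small common noise.} Under (i) and (ii), it suffices that $300\chi_0^{10}\lambda\|\bar D\|<\rho$. The best response need not be a contraction. For example, let $d=k=1$, $B\ne0$, $\bar B=0$ and $0<\bar A<|A_\star|$. Then $F$ is stable and $\rho=1$, while $\widehat{C^*G}(0)\to\infty$ as $\bar A\uparrow|A_\star|$.
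\end{itemize}

If $N=\infty$ and everyone uses a linear policy $q$ with $\|q\|_1\|G\|_1<1$, then \eqref{eq:xi} gives the drift \eqref{eq:ref} with $Z=(I-Gq)^{-1}E$. We first find a policy whose gradient vanishes against the drift that it generates.

\begin{proposition}[A stationary policy]\label{prop:fixed}
Under Assumption \ref{ass} there is a regular strictly causal kernel $q$ with $\|q\|_1\|G\|_1\le1/8$ and $\Gamma(q,Z)=0$, where $Z=(I-Gq)^{-1}E$. With $G_q=(I-Gq)^{-1}G$ and $\kappa$ as in \eqref{eq:kappa},
\begin{equation}\label{eq:margin}
\kappa\|G_q\|_1+\|C\|_1\|G_q-G\|_1\le\rho/10 .
\end{equation}
\end{proposition}

From now on $q$, $Z$ and $\xi^\star$ are these objects. Part (iii) of the assumption is used only to obtain them. Let $Y^\star,X^\star,u^\star$ be the observation, state and action of an agent that faces $\xi^\star$ and uses $v^\star=q\dot Y^\star$. We compare each agent of a profile with this equilibrium agent, driven by the same $(W,W^0)$, and put
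\[
\mathrm{Dist}_T=\|X-X^\star\|_T^2+\|u-u^\star\|_T^2 .
\]
The following inequality is a form of variational stability \cite{MZ}. It plays the role that gradient domination plays for LQR, and it holds for all profiles.

\begin{lemma}[Global variational stability]\label{lem:stab}
Let Assumption \ref{ass} hold and let $N\le\infty$. For any profile, set $\delta=v-q\dot Y$, $h=\xi-\xi^\star$ and $\Lambda=\sup_{t\le T}\EE|v_t|^2$. Then
\begin{align}
\nabla_T(\delta)&\ge\tfrac45\rho\,\|\delta\|_T^2-c\,(1+\Lambda+T/N),\label{eq:stab}\\
\|h\|_T^2+\mathrm{Dist}_T&\le c\,(\|\delta\|_T^2+T/N).\label{eq:dist}
\end{align}
\end{lemma}

\begin{theorem}[Existence and uniqueness of Nash equilibrium]\label{thm:nash}
Let Assumption \ref{ass} hold and let $N=\infty$. The linear policy $q$, with the drift $\xi^\star$, is a Nash equilibrium. Every Nash equilibrium in the sense of Definition \ref{def:nash} satisfies $\mathrm{Dist}_T/T\to0$.
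\end{theorem}

The equilibrium can require infinite-dimensional memory even in the simplest case. The pole argument behind the next statement follows \cite{MR,HT}.

\begin{proposition}[No finite-dimensional equilibrium]\label{prop:irr}
Let Assumption \ref{ass} hold with $d=k=1$, $\bar B=0$ and $\bar A,B,\bar D\ne0$. Then $\hat q$ is not rational. No finite-dimensional time-invariant affine feedback on the agent's state, and in particular no policy $u=-Kx+b$, is a Nash equilibrium.
\end{proposition}

\subsection{Policy Gradient Algorithm and Convergence}

Lemma \ref{lem:stab} already gives a conclusion that does not depend on the learning rule. Let $\mathrm{Reg}_T=J_T(v)-J_T(q\dot Y)$ be the regret against the single policy $q$. As usual in online control, it is computed with the realized disturbance $Y$ held fixed.

\begin{corollary}[No-regret learning converges]\label{cor:regret}
Let Assumption \ref{ass} hold with $\rho\ge2/3$, and let $N\le\infty$. With $\Lambda$ as in Lemma \ref{lem:stab}, every profile satisfies
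\[
\mathrm{Dist}_T\le c\,\big(\max\{\mathrm{Reg}_T,0\}+1+\Lambda+T/N\big).
\]
\end{corollary}

We now give an explicit algorithm, which does not need the restriction $\rho\ge2/3$. For a horizon $T$ put
\[
\ell=\lceil\log T\rceil,\qquad H=\ell^2,\qquad m=\ell^3,\qquad \eta=\ell^3,\qquad M=\lceil T/H\rceil,
\]
and divide time into blocks $I_j=[(j-1)H,jH)$. Let $\varphi_1,\dots,\varphi_m$ be an orthonormal basis of the polynomials of degree less than $m$ in $L^2[0,H]$, extended by zero. Each agent forms
\[
\phi_t=\Big(\int_0^t\varphi_l(t-s)\ud Y_s\Big)_{l\le m}\in\RR^{dm},\qquad
y_t=\int_t^{t+H}C(s-t)^\top\ud Y_s\in\RR^k .
\]
A parameter $\theta=(\theta^1,\dots,\theta^m)\in\RR^{k\times dm}$ represents the kernel $q_\theta=\sum_l\theta^l\varphi_l$, and $\theta\phi=q_\theta\dot Y$. By Proposition \ref{prop:grad}, $(\theta\phi_t+y_t)\phi_t^\top$ is a sample estimate of half the policy gradient. It is available with delay $H$. Let $\Pi_\ell$ denote projection onto the centered Euclidean or Frobenius ball of radius $\ell$.

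\begin{algorithm}[h]
\caption{Independent Policy Gradient (run separately by each agent)}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, the agent's own coefficients $(A,B,D,Q,R)$, any initial parameter $\theta_0$.
\STATE $\theta_1\gets\Pi_\ell\theta_0$; \ $\theta_2\gets\theta_1$.
\FOR{$j=1,2,\dots$}
\STATE \textbf{Action:} for $t\in I_j$, set $p_t=\theta_j\phi_t$, $v_t=\Pi_\ell p_t$, and play $u_t=-K^\star X_t+v_t$.
\IF{$j\ge2$}
\STATE \textbf{Gradient estimate:} for $t\in I_{j-1}$, set $e_t=p_t+y_t$ if $|p_t|\le\ell$, and $e_t=\ell p_t$ otherwise.
\STATE $\Gamma_{j-1}\gets\int_{I_{j-1}}e_t\phi_t^\top\ud t$.
\STATE \textbf{Policy update:} $\theta_{j+1}\gets\Pi_\ell\big(\theta_j-\frac{\eta}{j-1}\Gamma_{j-1}\big)$.
\ENDIF
\ENDFOR
\STATE \textbf{Output} after $M$ blocks: $q^{\mathrm{out}}=M^{-1}\sum_{j=1}^Mq_{\theta_j}$.
\end{algorithmic}
\end{algorithm}

The algorithm has no mean-field update and never resets the state. It does not use $\bar A$, $\bar B$, $\bar D$ or $N$. The initial parameters may differ between agents, and the corresponding linear policies need not stabilize the population. Clipping keeps the system bounded, and the term $\ell p_t$ shrinks the parameter whenever clipping occurs.

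The single-agent ingredients come from online control. Gradient descent on disturbance feedback is due to \cite{ABHKS}, and the delayed target $y_t$ is in the spirit of \cite{FS}. Steps of order $1/j$, with curvature supplied by the noise, appear in \cite{HAK,AHS,SSH}. The new step is to close the loop through the population, which Lemma \ref{lem:stab} makes possible.

\begin{theorem}[Global convergence of Algorithm \ref{alg}]\label{thm:main}
Under Assumption \ref{ass} there are constants $c$ and $T_0$, depending only on the model, such that the following holds for all $T\ge T_0$, all $N\le\infty$ and all initial parameters. If every agent runs Algorithm \ref{alg}, the system has a unique strong solution, and
\begin{align}
\mathrm{Dist}_T&\le c\Big(\log^{20}T+\frac TN\Big),\label{eq:main1}\\
\EE\int_0^\infty\|q^{\mathrm{out}}(t)-q(t)\|_F^2\,\ud t&\le c\Big(\frac{\log^{24}T}{T}+\frac{\log^4T}{N}\Big).\label{eq:main2}
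\end{align}
If $N=\infty$, then also $J_T(v)-J_T(v')\le c\log^{20}T$ for every policy $v'$.
\end{theorem}

The last statement covers a deviator that knows the whole model and the algorithm used by the others. Its total gain over $[0,T]$ is at most polylogarithmic. The proofs for this section are in Appendices \ref{app:MFG} and \ref{app:alg}.

\section{Conclusion}
\label{sec:conclude}

Under Assumption \ref{ass}, agents that see only their own states learn the equilibrium of the linear-quadratic MFG with common noise. For an infinite population the mean squared error is of order $1/T$ up to logarithms, although the equilibrium may be infinite-dimensional. Uniqueness and convergence both follow from Lemma \ref{lem:entropy}, which bounds the information created by a deviation in terms of its energy.

The results have several limits. They say nothing when the interaction and the common noise are both strong. The constant in Assumption \ref{ass} and the powers of $\log T$ are very conservative. For finite $N$ we prove tracking of the mean-field equilibrium, and we make no claim about exact equilibria of the $N$-player game. Each agent must know its own coefficients. Finally, we use the fact that in the model of \cite{WHYW} the population affects an agent's incentives only through the dynamics. If the hidden mean multiplied the agent's state in the cost, the gradient could no longer be estimated from that state alone.

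\section*{Broader Impact}

This work is theoretical. It gives conditions under which many uncoordinated learners exposed to a shared shock settle on a predictable behavior. A Nash equilibrium need not be socially efficient, and the guarantees should not be assumed outside the stated conditions.

\appendix

\section{Proofs for Section \ref{sec:LQR}}
\label{app:LQR}

\begin{lemma}[Regular kernels]\label{lem:norm}
For $\alpha>0$ the norm $\|\cdot\|_{1,\alpha}$ is complete and submultiplicative. It is preserved by $f\mapsto f^*$ and is not increased by $f\mapsto[f]_+$. For a causal stable rational kernel, $\|f\|_{1,\alpha}\to\|f\|_1$ as $\alpha\downarrow0$. Moreover,
\begin{equation}\label{eq:deriv}
\|f^{(j)}(t)\|\le\alpha^{-j-1}e^{-\alpha|t|}\|f\|_{1,\alpha},\qquad j\ge0,\ t\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
Completeness follows from that of the weighted Sobolev spaces on the two half-lines. The claims about $f^*$ and $[f]_+$ are immediate. Integrating $f^{(j+1)}$ from $t$ to $\pm\infty$ gives \eqref{eq:deriv}. A causal stable rational kernel satisfies $\|f^{(j)}(t)\|\le c^{j+1}e^{-t/c}$, which gives the limit as $\alpha\downarrow0$.

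For submultiplicativity it suffices to consider $f,g$ without atoms. Let $a_j,b_j,c_j$ be the $j$-th terms of the series for $f,g,fg$. Let $J_i=f^{(i)}(0+)-f^{(i)}(0-)$, so that $\|J_i\|\le\int\|f^{(i+1)}\|$. Away from $0$,
\[
(fg)^{(j)}=f^{(j)}g+\sum_{i=1}^jJ_{i-1}\,g^{(j-i)} .
\]
Hence $c_j\le a_jb_0+\sum_{i=1}^ja_ib_{j-i}$. Differentiating the other factor gives $c_j\le a_0b_j+\sum_{i=0}^{j-1}a_ib_{j-i}$. The average of these bounds is $c_j\le\sum_{i=0}^ja_ib_{j-i}$. Summing over $j$ finishes the proof.
\end{proof}

By \eqref{eq:deriv}, integrals of regular kernels against Brownian or observation paths can be defined pathwise, by integration by parts.

\begin{proof}[Proof of Proposition \ref{prop:grad}]
We have $v=q\dot W+qZ\bar D\dot W^0$. By \eqref{eq:cost} and the It\^o isometry, the ergodic cost is a constant plus
\[
\|q\|_{L^2}^2+\|qZ\bar D\|_{L^2}^2+2\la CqZ\bar D,(Z-I)\bar D\ra_{L^2}.
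\]
Its gradient over strictly causal kernels is $2[q+qZ\Sigma Z^*+C^*(Z-I)\Sigma Z^*]_+$. This equals $2\Gamma(q,Z)$, because $[C^*]_+=[C^*\Sigma Z^*]_+=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
\emph{Step 1: reduction.} The quantity to be bounded is $\la q\dot Y,\varepsilon\ra_T+\la\xi^\star,C\varepsilon\ra_T$. Its second term is
\[
\EE\int_0^T\varepsilon_t^\top\int_t^TC(s-t)^\top\xi^\star_s\,\ud s\,\ud t .
\]
The kernel $C$ decays exponentially and $\xi^\star$ has bounded variance. Extending the inner integral to $\infty$ therefore changes this term by at most $c\|\varepsilon\|_T$. Since $\varepsilon_t$ is $\cG_t$-measurable, we may then replace the inner integral by its conditional expectation given $\cG_t$, which is $([C^*Z]_+\bar D\dot W^0)_t$. Also $q\dot Y=q\dot W+qh+qZ\bar D\dot W^0$. It remains to prove that
\begin{equation}\label{eq:goal}
|\la g,\varepsilon\ra_T|\le(\kappa\|h\|_T+c)\|\varepsilon\|_T,
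\qquad g:=q\dot W+qh+\Theta\bar D\dot W^0 .
\end{equation}

\emph{Step 2: an exponential bound under the Gaussian law.} For a two-sided path $\beta=(w,w^0)$ and $t\ge0$, define
\begin{align*}
\mathsf Y_t(\beta)&=w_t+\bar Dw^0_t+\int_0^t\!\int_{-\infty}^rZ(r-s)\bar D\,\ud w^0_s\,\ud r,\\
\mathsf g_t(\beta)&=\int_{-\infty}^tq(t-s)\,\ud w_s+\int_{-\infty}^t\Theta(t-s)\bar D\,\ud w^0_s .
\end{align*}
Let $\beta$ be a standard two-sided Brownian motion independent of $\zeta$. Then $\mathsf g$ is stationary and Gaussian, and \eqref{eq:kappa} gives, for deterministic $f$,
\begin{equation}\label{eq:var}
\operatorname{Var}\int_0^Tf_t^\top\mathsf g_t\,\ud t\le\kappa^2\int_0^T|f_t|^2\ud t .
\end{equation}
Since $\Theta=[(q+C^*)Z]_+$, we have $[q+\Theta\Sigma Z^*]_+=\Gamma(q,Z)=0$. Therefore
\begin{equation}\label{eq:orth}
\EE[\mathsf g_t\mathsf Y_r^\top]=\int_0^r(q+\Theta\Sigma Z^*)(t-s)\,\ud s=0,\qquad 0\le r\le t .
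\end{equation}
We claim that every bounded progressively measurable functional $f_t=f_t(\zeta,\mathsf Y)$ satisfies
\begin{equation}\label{eq:exp}
\EE\exp\Big(\int_0^Tf_t^\top\mathsf g_t\,\ud t-\frac{\kappa^2}{2}\int_0^T|f_t|^2\ud t\Big)\le1 .
\end{equation}

Condition on $\zeta$. Suppose first that $f_t=f_j$ on $(t_j,t_{j+1}]$, where $0=t_0<\dots<t_n=T$ and $f_j$ depends only on $\mathsf Y$ up to time $t_j$. For $j<n$ let $\cH_j$ be the Gaussian Hilbert space spanned by $\mathsf Y$ up to time $t_j$. Let $\cH_n$ be the whole Gaussian space of $\beta$, and let $\mathsf P_l$ be the projection onto $\cH_l\ominus\cH_{l-1}$. By \eqref{eq:orth}, the coordinates of $\gamma_j=\int_{t_j}^{t_{j+1}}\mathsf g_t\ud t$ are orthogonal to $\cH_j$. Hence
\[
\int_0^Tf_t^\top\mathsf g_t\,\ud t=\sum_{l=1}^nS_l,\qquad S_l=\sum_{j<l}f_j^\top\mathsf P_l\gamma_j .
\]
For deterministic $x=(x_j)$ let $V_l(x)=\operatorname{Var}(\mathsf P_l\sum_jx_j^\top\gamma_j)$. This depends only on the $x_j$ with $j<l$. Conditionally on $\cH_{l-1}$, the variable $S_l$ is centered Gaussian with variance $V_l(f)$. Successive conditioning gives $\EE\exp\sum_l(S_l-V_l(f)/2)=1$. By Pythagoras' theorem and \eqref{eq:var},
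\[
\sum_lV_l(x)=\operatorname{Var}\sum_jx_j^\top\gamma_j\le\kappa^2\sum_j|x_j|^2(t_{j+1}-t_j)
\]
for every $x$, and so also for $x=f$. This proves \eqref{eq:exp} for step processes. A bounded progressive process is an $L^2$ limit of adapted step processes. Fatou's lemma along an almost surely convergent subsequence gives the general case.

\emph{Step 3: change of law.} Extend the actual noise $(W,W^0)$ to negative times, independently of everything else, and add this extension to $\cG_0$. Let $r_t=\int_{-\infty}^0Z(t-s)\bar D\,\ud W^0_s$. Let $\beta'$ be obtained from $(W,W^0)$ by adding the drift $(h_t-r_t)\mathbf 1_{[0,T]}(t)$ to $W$. Then $\mathsf Y(\beta')=Y$ on $[0,T]$. The difference $\mathsf g(\beta')-g$ consists of $-qr$ and of integrals over negative times. By \eqref{eq:deriv},
\begin{equation}\label{eq:pre}
\|r\|_T+\|\mathsf g(\beta')-g\|_T\le c .
\end{equation}

We use two standard facts. First, the law of a Brownian motion plus an adapted drift $b$ has relative entropy at most $\frac12\EE\int|b_t|^2\ud t$ with respect to Wiener measure. The drift may be adapted to any filtration in which the process is a Brownian motion \cite{Follmer}, \cite[Proposition 1]{Lehec}. Apply this conditionally on $\zeta$ and the negative times. It shows that the law of $(\zeta,\beta')$ has entropy at most $\frac12\|h-r\|_T^2$ relative to that of $(\zeta,\beta)$. Second, if $\int e^\Phi\ud\mu\le1$ and $\Phi$ is $\nu$-integrable, then $\int\Phi\,\ud\nu$ is at most the entropy of $\nu$ relative to $\mu$.

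Let $\varepsilon$ be given by a bounded functional. Using \eqref{eq:exp} with $f=\tau\varepsilon$ for $\tau\in\RR$, we obtain
\[
\tau\la\mathsf g(\beta'),\varepsilon\ra_T\le\tfrac12\tau^2\kappa^2\|\varepsilon\|_T^2+\tfrac12\|h-r\|_T^2 .
\]
Optimizing over $\tau$ gives $|\la\mathsf g(\beta'),\varepsilon\ra_T|\le\kappa\|h-r\|_T\|\varepsilon\|_T$. Together with \eqref{eq:pre} this is \eqref{eq:goal}. For general $\varepsilon$, apply the bound to $\varepsilon_t\mathbf 1\{|\varepsilon_t|\le n\}$ and let $n\to\infty$.
\end{proof}

\section{Proofs for Section \ref{sec:MFG}: the Equilibrium}
\label{app:MFG}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
By Lemma \ref{lem:norm} we can choose $\alpha>0$ so small that $L_0<1$ still holds when $\chi$ and $\lambda$ are computed with $\|\cdot\|_{1,\alpha}$. In this proof $\chi$ and $\lambda$ have these larger values, and $\|f\|$ means $\|f\|_{1,\alpha}$ for a kernel $f$. Thus $\chi^{10}\sigma\lambda<\rho/300\le1/300$.

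\emph{Step 1: a linear solver.} Put $\cW f=[f\psi^{-*}]_+\psi^{-1}$. Then $[(\cW f)\psi\psi^*]_+=[f]_+$ and $\|\cW f\|\le\chi^2\|f\|$. If $f$ is strictly causal, then $\cW(f\psi\psi^*)=f$, so $\cW(f\Sigma)=f-\cW(fE^{-1}E^{-*})$. For such $f$ we obtain
\begin{equation}\label{eq:W}
\|\cW(f\Sigma)\|\le\min\{\chi^2\|\Sigma\|,\,1+\chi^4\}\,\|f\|\le2\chi^4\sigma^2\|f\| .
\end{equation}
This is the source of the uniformity in $\bar D$.

\emph{Step 2: a fixed point for $U=qZ$.} Consider the strictly causal kernels $U$ with $\|U\|\le r:=4\chi^5\sigma^2\|C\|$. Define
\[
Z_U=E+GU,\qquad \Phi_U=Z_U^{-1}Z_U^{-*}-E^{-1}E^{-*},\qquad
\mathcal T(U)=-\cW\big([C^*Z_U]_+\Sigma+U\Phi_U\big).
\]
Since $\chi\|G\|r=4\chi^6\sigma^2\lambda<1/2$, a Neumann series shows that $Z_U^{-1}$ is causal with $\|Z_U^{-1}\|\le2\chi$. For $U,U'$ in the ball,
\[
\|Z_U^{-1}-Z_{U'}^{-1}\|\le4\chi^2\|G\|\|U-U'\|,\qquad
\|\Phi_U-\Phi_{U'}\|\le16\chi^3\|G\|\|U-U'\| .
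\]
As $\Phi_0=0$, the map $U\mapsto U\Phi_U$ has Lipschitz constant at most $32\chi^3\|G\|r=128\chi^8\sigma^2\lambda$. By \eqref{eq:W}, the Lipschitz constant of $\mathcal T$ is at most
\[
2\chi^4\sigma^2\lambda+128\chi^{10}\sigma^2\lambda<1/2,
\]
and $\|\mathcal T(0)\|\le r/2$. So $\mathcal T$ has a fixed point $U$ in the ball.

Set $Z=Z_U$ and $q=UZ^{-1}$. Then $(I-Gq)Z=E$ and $\|q\|\le8\chi^6\sigma^2\|C\|$, so $\|q\|\|G\|\le1/8$. The fixed point equation gives $[U\psi\psi^*+[C^*Z]_+\Sigma+U\Phi_U]_+=0$. With $\Theta=U+[C^*Z]_+$, this reads
\begin{equation}\label{eq:theta}
[qZ^{-*}+\Theta\Sigma]_+=0 .
\end{equation}
Multiplying on the right by $Z^*$ yields $\Gamma(q,Z)=[q+\Theta\Sigma Z^*]_+=0$.

\emph{Step 3: the bound \eqref{eq:margin}.} We have $\|\Theta\|\le r+2\chi\|C\|\le6\chi^5\|C\|$. By \eqref{eq:theta}, $\|\Theta\Sigma\|\le2\chi\|q\|\le16\chi^7\sigma^2\|C\|$. Hence
\[
\kappa^2\le\|q\|^2+\|\Theta\Sigma\|\|\Theta\|\le160\chi^{12}\sigma^2\|C\|^2 .
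\]
Also $\|G_q\|\le2\|G\|$ and $\|G_q-G\|\le2\|q\|\|G\|^2$. The left side of \eqref{eq:margin} is therefore at most
\[
26\chi^6\sigma\lambda+16\chi^6\sigma^2\lambda^2\le27\chi^6\sigma\lambda\le\rho/10 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Averaging $v=q\dot Y+\delta$ gives $\bar v=q\xi+q(\bar D\dot W^0+\dot{\bar W})+\bar\delta$. Substituting this in \eqref{eq:xi} and solving for $\xi$, we get
\begin{equation}\label{eq:h}
h=G_q\bar\delta+(Z-I)\dot{\bar W},\qquad \|(Z-I)\dot{\bar W}\|_T^2\le cT/N .
\end{equation}
We have $\|\bar\delta\|_T\le\|\delta\|_T$ and $v-v^\star=\delta+qh$. The process $X-X^\star$ is the response of the stable system $A_\star$ to the input $B(v-v^\star)+h$. These facts give \eqref{eq:dist}.

Apply Lemma \ref{lem:entropy} with $\varepsilon=\delta$. For finite $N$ we apply it to each agent and average, using Cauchy--Schwarz. With \eqref{eq:h} and \eqref{eq:margin} we obtain
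\begin{equation}\label{eq:pre-stab}
\nabla_T(\delta)\ge\|\delta\|_T^2+\la G\bar\delta,C\delta\ra_T-\tfrac{\rho}{10}\|\delta\|_T^2-c\big(1+\sqrt{T/N}\big)\|\delta\|_T .
\end{equation}
Since $G\bar\delta$ is common to all agents, $\la G\bar\delta,C\delta\ra_T=\la G\bar\delta,C\bar\delta\ra_T$. Let $x=\bar\delta\mathbf 1_{[0,T]}$. Parseval's identity and the definition of $\rho$ give, on each path,
\[
\int_0^\infty\big(|x_t|^2+(Gx)_t^\top(Cx)_t\big)\ud t\ge\rho\int_0^T|x_t|^2\ud t .
\]
By \eqref{eq:xi} and \eqref{eq:obs}, $\sup_{t\le T}\EE|\delta_t|^2\le c(1+\Lambda)$. The densities of $G$ and $C$ decay exponentially, so the part of the left side over $t>T$ has expectation at most $c(1+\Lambda)$. Using $\|\delta\|_T^2=\|\delta-\bar\delta\|_T^2+\|\bar\delta\|_T^2$ and $\rho\le1$, we conclude that
\[
\|\delta\|_T^2+\la G\bar\delta,C\delta\ra_T\ge\rho\|\delta\|_T^2-c(1+\Lambda).
\]
Insert this in \eqref{eq:pre-stab}. By Young's inequality, the last term there is at most $\frac{\rho}{10}\|\delta\|_T^2+c(1+T/N)$ in absolute value. This proves \eqref{eq:stab}.
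\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nash}]
Since $(I-Gq)Z=E$, the pair $(v^\star,\xi^\star)$ satisfies \eqref{eq:xi}, which is equivalent to \eqref{eq:coupling}. So it is a profile. Its second moments are bounded, and it has $\delta=h=0$. By \eqref{eq:diff} and Lemma \ref{lem:entropy}, every policy $\varepsilon$ satisfies
\[
J_T(v^\star)-J_T(v^\star-\varepsilon)\le2c\|\varepsilon\|_T-\|\varepsilon\|_T^2\le c^2 .
\]
Thus this profile is a Nash equilibrium.

Now take any Nash equilibrium. The process $v'=v-\rho\delta$ is a policy with bounded second moments. By \eqref{eq:diff} and \eqref{eq:stab},
\[
J_T(v)-J_T(v')=2\rho\nabla_T(\delta)-\rho^2\|\delta\|_T^2\ge\tfrac35\rho^2\|\delta\|_T^2-O(1).
\]
Definition \ref{def:nash} forces $\|\delta\|_T^2=o(T)$, and \eqref{eq:dist} gives $\mathrm{Dist}_T=o(T)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:irr}]
Suppose that $\hat q$ is rational. It vanishes at infinity and its poles lie in the open left half-plane. Here $F=A_\star+\bar A$ and
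\[
\hat Z(s)=\frac{s-A_\star}{s-F-\bar AB\hat q(s)} .
\]
The equation $\Gamma(q,Z)=0$ says that
\[
\hat q(s)+\Sigma\,\big(\hat q(s)+\hat C(-s)\big)\hat Z(s)\hat Z(-s)
\]
has no pole in the open left half-plane. The functions $\hat C(-s)$ and $\hat Z(-s)$ are analytic there. At a pole of $\hat q$, both $\hat Z$ and $\hat q\hat Z$ are finite, so the second term cannot cancel the pole of the first. Thus $\hat q$ has no poles, and $q=0$. The displayed function then equals
\[
\Sigma\,\frac{PB}{-s-A_\star}\cdot\frac{s^2-A_\star^2}{s^2-F^2}.
\]
This has a pole at $s=F<0$, because $F\ne\pm A_\star$. We have reached a contradiction.

A finite-dimensional time-invariant affine feedback gives $v=q'\dot Y+b$, with $b$ a deterministic process and $\hat q'$ rational. Conditionally on $W^0$, the variance of $\delta_t$ is then $\int_0^t|q'-q|^2$. In an equilibrium $\|\delta\|_T^2=o(T)$, by the preceding proof. This would force $q'=q$, which is impossible.
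\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regret}]
By \eqref{eq:diff} and \eqref{eq:stab}, and since $\frac85\rho-1\ge\frac1{15}$,
\[
\mathrm{Reg}_T=2\nabla_T(\delta)-\|\delta\|_T^2\ge\tfrac1{15}\|\delta\|_T^2-c(1+\Lambda+T/N).
\]
Now use \eqref{eq:dist}.
\end{proof}

\section{Proofs for Section \ref{sec:MFG}: the Algorithm}
\label{app:alg}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The parameter $\theta_j$ is determined by time $(j-1)H$, and $\|\theta_j\|_F\le\ell$. Replacing the drift $\xi$ by $\xi'$ changes $\phi_t$ by at most $(\int_0^t|\xi_s-\xi'_s|^2\ud s)^{1/2}$, by Bessel's inequality. Since $\Pi_\ell$ is Lipschitz, \eqref{eq:xi} is a Lipschitz Volterra equation for $\xi$ on each block. Picard iteration, block by block, gives a unique strong solution for every $N\le\infty$. This solution is a profile with $|v_t|\le\ell$, and the initial parameter serves as the seed.

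Until the last paragraph we replace $T$ by $MH\le2T$ and keep $\ell$ unchanged. We let the algorithm run for one more block, so that $\Gamma_M$ is defined. We take $T$ large throughout. A quantity is called \emph{negligible} if it is $O(T^{-a})$ for every $a$, uniformly in $N$, in time and in the initial parameters.

\emph{Step 1: approximation of $q$.} Let $q_{\theta^\star}$ be the $L^2$ projection of $q$ onto the span of $\varphi_1,\dots,\varphi_m$. By \eqref{eq:deriv}, the Taylor polynomial of $q$ of degree $m-1$ at $0+$ has error at most
\[
c\,\frac{(H/\alpha)^m}{m!}\le c\Big(\frac{e}{\alpha\ell}\Big)^{\ell^3}
\]
on $[0,H]$. The tail of $q$ beyond $H$ has size $O(e^{-\alpha\ell^2})$. So $q-q_{\theta^\star}$ is negligible in $L^2$ and in $L^1$. In particular $\|\theta^\star\|_F\le\ell$ and $\|q_{\theta^\star}\|_1\|G\|_1\le1/4$. Put
\[
p^\star_t=\theta^\star\phi_t,\qquad \Delta_t=p_t-p^\star_t,\qquad \delta'_t=v_t-p^\star_t,\qquad
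S=\EE\int_0^T|\Delta_t|^2\mathbf 1\{|p_t|>\ell\}\,\ud t .
\]

\emph{Step 2: moment bounds.} By \eqref{eq:xi}, $\ud Y_t=\ud Y^0_t+(G\bar v)_t\ud t$, where $Y^0$ is the observation when all agents use $v=0$. The process $Y^0$ is centered Gaussian, and $\operatorname{Var}\int f^\top\ud Y^0\le c\int|f|^2$ for deterministic $f$, uniformly in $N$. Also $|(G\bar v)_t|\le\|G\|_1\ell$. In every fixed $L^a$ norm, $a<\infty$, we therefore have
\begin{equation}\label{eq:mom}
\xi_t,\ y_t,\ p^\star_t,\ \delta_t=O(\ell),\quad \phi_t=O(\ell^2),\quad p_t=O(\ell^3),\quad e_t=O(\ell^4),\quad \Gamma_j=O(\ell^8).
\end{equation}
For $\phi_t$, the Gaussian part is $O(\sqrt m)$ and the rest is $O(\ell\sqrt H)$ by Bessel's inequality. The difference $\delta_t-\delta'_t$ is negligible in $L^a$. The same decomposition and Gaussian tail bounds show that, for each $t$, outside an event of negligible probability,
\begin{equation}\label{eq:good}
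|p^\star_t|\le\ell/2,\qquad |y_t|\le c\ell .
\end{equation}

\emph{Step 3: a lower bound on the linearized regret.} Define
\[
\mathcal R=\EE\sum_{j=1}^M\tr\big(\Gamma_j^\top(\theta_j-\theta^\star)\big)=\la e,\Delta\ra_T .
\]
When \eqref{eq:good} holds, we claim that
\[
e_t^\top\Delta_t\ge(v_t+y_t)^\top\delta'_t+|\Delta_t|^2\mathbf 1\{|p_t|>\ell\}.
\]
If $|p_t|\le\ell$, this is an equality. Otherwise the left side is at least $\ell|p_t|^2/2$ and the right side is at most $c|p_t|^2$, so the claim holds for large $T$. By \eqref{eq:mom} and H\"older's inequality, the exceptional events contribute a negligible amount. So does replacing $\delta'$ by $\delta$. Hence $\mathcal R\ge\la v+y,\delta\ra_T+S-1$.

Since $\delta_t$ is $\cG_t$-measurable, the martingale part of $y_t$ drops out, and
\[
\la y,\delta\ra_T=\EE\int_0^T\delta_t^\top\int_t^{t+H}C(s-t)^\top\xi_s\,\ud s\,\ud t .
\]
The expression for $\la\xi,C\delta\ra_T$ is the same with upper limit $T$ in place of $t+H$. By \eqref{eq:mom}, the two differ by at most $c\ell^2\int_0^T(e^{-H/c}+e^{-(T-t)/c})\ud t\le c\ell^2$. Thus $\mathcal R\ge\nabla_T(\delta)+S-c\ell^2$. Lemma \ref{lem:stab}, with $\Lambda\le\ell^2$, gives
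\begin{equation}\label{eq:lower}
\mathcal R\ge\tfrac45\rho\|\delta\|_T^2+S-c(\ell^2+T/N).
\end{equation}

\emph{Step 4: an upper bound on the linearized regret.} Let $a_j=\|\theta_j-\theta^\star\|_F^2$. The projection $\Pi_\ell$ is nonexpansive and fixes $\theta^\star$, so
\[
\tr\big(\Gamma_j^\top(\theta_{j+1}-\theta^\star)\big)\le\frac{j}{2\eta}(a_{j+1}-a_{j+2})+\frac{\eta}{2j}\|\Gamma_j\|_F^2 .
\]
We also have $\theta_2=\theta_1$ and $\|\theta_{j+1}-\theta_j\|_F\le\eta\|\Gamma_{j-1}\|_F/(j-1)$ for $j\ge2$. Sum over $j\le M$, and use \eqref{eq:mom} and $\sum_{j\le M}1/j\le c\ell$. This gives
\begin{equation}\label{eq:upper}
\mathcal R\le\frac1{2\eta}\sum_{j=1}^{M+1}\EE a_j+c\ell^{20}.
\end{equation}

\emph{Step 5: the private noise identifies the parameter.} Write $\phi_t=\phi^\star_t+\phi^h_t$, where $\phi^\star$ is computed from $Y^\star$ and $\phi^h$ from $\int_0^\cdot h_s\ud s$. Bessel's inequality gives $\|\phi^h\|_T^2\le H\|h\|_T^2$.

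Let $2\le j\le M$ and $t\in I_j$. Then $t\ge H$, and $\theta_{j-1}$ is $\cG_{t-H}$-measurable. The vector $\phi^\star_t$ is a function of $W^0$ plus the vector $(\int_{t-H}^t\varphi_l(t-s)\ud W_s)_l$. The latter is standard Gaussian and independent of $\cG_{t-H}$ and $W^0$ jointly. Therefore
\[
\EE a_{j-1}\le\EE|(\theta_{j-1}-\theta^\star)\phi^\star_t|^2
=\EE\big|\Delta_t-(\theta_j-\theta_{j-1})\phi_t-(\theta_{j-1}-\theta^\star)\phi^h_t\big|^2 .
\]
The middle term vanishes for $j=2$. For $j\ge3$ we have $\|\theta_j-\theta_{j-1}\|_F^2\le2\ell\eta\|\Gamma_{j-2}\|_F/(j-2)$, so by \eqref{eq:mom} its second moment is at most $c\ell^{16}/j$. Average over $t\in I_j$, sum over $j$, and use $a_j\le4\ell^2$. We find
\[
\sum_{j=1}^{M+1}\EE a_j\le\frac3H\|\Delta\|_T^2+12\ell^2\|h\|_T^2+c\ell^{17}.
\]
When $|p_t|\le\ell$ we have $\Delta_t=\delta'_t$, so $\|\Delta\|_T^2\le2\|\delta\|_T^2+S+1$. With \eqref{eq:dist} this yields
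\begin{equation}\label{eq:par}
\sum_{j=1}^{M+1}\EE a_j\le c\ell^2\big(\|\delta\|_T^2+S+T/N\big)+c\ell^{17}.
\end{equation}

\emph{Step 6: conclusion.} Since $\eta=\ell^3$, the bounds \eqref{eq:lower}, \eqref{eq:upper} and \eqref{eq:par} give
\[
\tfrac45\rho\|\delta\|_T^2+S\le\frac c\ell\big(\|\delta\|_T^2+S\big)+c\big(\ell^{20}+T/N\big).
\]
All terms are finite. For large $T$ the first term on the right can be absorbed, so
\begin{equation}\label{eq:final}
\|\delta\|_T^2+S\le c\big(\ell^{20}+T/N\big).
\end{equation}
Now \eqref{eq:main1} follows from \eqref{eq:dist}. Insert \eqref{eq:final} in \eqref{eq:par} and divide by $M=T/\ell^2$. Convexity of the squared norm and Step 1 then give \eqref{eq:main2}.

Finally return to the original $T$, for which \eqref{eq:final} still holds, and let $N=\infty$. For any policy $v'$ put $\varepsilon=v-v'$. Lemma \ref{lem:entropy}, \eqref{eq:dist} and \eqref{eq:final} give $\nabla_T(\varepsilon)\le c\ell^{10}\|\varepsilon\|_T$. By \eqref{eq:diff},
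\[
J_T(v)-J_T(v')\le2c\ell^{10}\|\varepsilon\|_T-\|\varepsilon\|_T^2\le c^2\ell^{20}.\qedhere
\]
\end{proof}

\end{document}
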